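# Bayesian Community Detection with Many Classes: The Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the separation needed for strong consistency in the stochastic block model, including the constant, when the edge probabilities are unknown and the number of classes $K$ grows almost as fast as the number of nodes $n$. For classes of nearly equal size, the threshold on the scale of the Chernoff information is
$$\tfrac12\log(nK)\Bigl(1+\sqrt{1+\frac{K^2}{n\log(nK)}}\Bigr).$$
This holds for arbitrary dense models and for a range of sparse ones. Above the threshold the posterior mode under a least favourable prior is uniformly strongly consistent, as is an explicit classifier. Below it no classifier is. The unknown parameters are thus free of cost exactly when $K^2=o(n\log n)$. Throughout that range Dirichlet and beta priors, restricted to classes of comparable size, already attain the threshold, down to logarithmic expected degrees.

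## 1 Introduction

In the stochastic block model (SBM) of Holland et al. (1983), each of $n$ nodes belongs to one of $K$ classes, and nodes of classes $a$ and $b$ are joined with probability $P_{ab}$. A community detection method is strongly consistent if it reconstructs the classes without error, with probability tending to one. We ask how different the rows of $P$ must be for this to be possible when $P$ is unknown and $K$ is large.

For fixed $K$ the answer is the Chernoff–Hellinger threshold of Abbe and Sandon (2015a), and it does not change when the parameters are unknown (Abbe and Sandon, 2015b). Recent optimal algorithms include those of Liu et al. (2026) and Zhou (2026). For growing $K$, Choi et al. (2012) proved weak consistency of maximum likelihood when $K=O(\sqrt n)$. Chen and Xu (2016) and Zhang and Zhou (2016) obtained optimal conditions for assortative models.

Van der Pas and van der Vaart (2016) studied the posterior mode under the priors of Nowicki and Snijders (2001). They proved strong consistency for fixed $K$ and expected degree $\gg\log^2n$. Cerqueira and Leonardi (2023) reached logarithmic degrees, again for fixed $K$. Their constant is optimal for the profile likelihood and larger by a factor $1+K^2$ for the integrated likelihood. With many classes, such Bayesian criteria are known to merge communities (Peixoto, 2013; Papamichalis and Ruane, 2026).

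Once $K$ exceeds $\sqrt n$ there are more parameters than nodes, and ignorance of $P$ can be expected to matter. We compute its exact cost. Our main result, Theorem 3.2, gives the threshold in the abstract together with a matching converse. To our knowledge, no sharp threshold over general unknown matrices $P$ was available in this range. Theorem 3.3 concerns the estimator of van der Pas and van der Vaart and contains their theorem as a special case.

Section 2 sets up the model. Section 3 defines the priors and classifiers, states the theorems and compares them with earlier work. Examples follow in Section 4 and open problems in Section 5. The theorems are proved in the Appendix.

## 2 The Stochastic Block Model

We work conditionally on the true labelling $z\in\mathcal E=\{1,\dots,K\}^n$, with $K\ge2$ known. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}$, $i<j$, are independent Bernoulli$(P_{z_iz_j})$ variables. Both $K$ and the symmetric matrix $P$ may depend on $n$.

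For a labelling $e$, let $n_a(e)$ be the size of class $a$. The *block* $\mathcal B_{ab}(e)$ is the set of unordered pairs of nodes labelled $a$ and $b$. It contains $n_{ab}(e)$ pairs, of which $O_{ab}(e)$ are edges. Fix $\kappa\ge4$ and integers $s=s_n\to\infty$. We assume throughout that $z$ belongs to
$$\mathcal E_s=\{e\in\mathcal E:\ s\le n_a(e)\le\kappa s\text{ for all }a\}.$$
Thus $s\asymp n/K$. Labels drawn independently with probabilities $\pi_a\asymp1/K$ satisfy this with probability tending to one, for suitable $s$ and $\kappa$, if $n/K\gg\log n$. Put
$$L=\log(nK),\qquad D^*=\frac L2\Bigl(1+\sqrt{1+\frac K{sL}}\Bigr),\qquad t=\frac L{2D^*}.$$
Then $0<t<1/2$ and $t^2K/s=(1-2t)L$.

To compare $e$ with $z$, write $E_a=\{i:e_i=a\}$, $V_b=\{i:z_i=b\}$ and $N_{ab}=|E_a\cap V_b|$. Give each $E_a$ a *plurality label*, that is, a $b$ maximizing $N_{ab}$. The remaining $m_a=|E_a|-\max_bN_{ab}$ nodes of $E_a$ are its *minority*. Let $m(e)$ be the Hamming distance from $e$ to $z$, minimized over permutations of the labels. For $e\in\mathcal E_s$, let $H_e$ be the $n\times n$ projection matrix that averages over the classes of $e$, and set
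$$w_{bc}=\sum_a\frac{N_{ab}N_{ac}}{|E_a|},\qquad g(e)=\sum_{b\ne c}w_{bc}.$$

**Lemma 2.1.**

(a) For $e\in\mathcal E$, at most $\sum_am_a/s$ labels are not a plurality label, and $m(e)\le(1+\kappa)\sum_am_a$.

(b) For $e\in\mathcal E_s$, we have $g(e)\ge\sum_am_a\max\{1,2(1-m_a/s)\}$ and $K-\operatorname{tr}(H_eH_z)\le g(e)/s$.

(c) If $e\in\mathcal E_s$ and the $i$th row of a matrix $Y$ is $y_{z_i}$, then $\|(I-H_e)Y\|_F^2=\sum_{b<c}w_{bc}\|y_b-y_c\|^2$.

*Proof.* If $b$ is not a plurality label, then all nodes of $V_b$ are minority nodes. The plurality labels can be turned into a permutation with one change for each such $b$, and a change costs at most $\kappa s$ agreements. This proves (a).

Class $a$ contributes $|E_a|-\sum_bN_{ab}^2/|E_a|$ to $g(e)$. This is at least $m_a$ and at least $2m_a(1-m_a/|E_a|)$. Also $K-\operatorname{tr}(H_eH_z)=\sum_{b\ne c}w_{bc}/n_b(z)$, which proves (b). Part (c) expresses a sum of squares about the mean through pairwise distances. ∎

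## 3 Bayesian Approach to Community Detection

### 3.1 The priors

The *conjugate prior* takes $\pi\sim\mathrm{Dir}(\alpha,\dots,\alpha)$, independent labels with law $\pi$, and independent $P_{ab}\sim\mathrm{Beta}(\beta_1,\beta_2)$ for $a\le b$. The numbers $\alpha,\beta_1,\beta_2>0$ are fixed.

The *least favourable prior* is attached to a nonempty compact set $\mathcal P$ of parameters $(z,P)$. Fix a prior $\Pi_0$ with support $\mathcal P$. Let $R(\Pi)$ be the expected squared Euclidean distance, under the prior $\Pi$, between the posterior distribution of the partition and the point mass at the true partition. Let $\Pi^*$ maximize $R$ over the priors on $\mathcal P$ with $\Pi\ge\Pi_0/2$. A maximizer exists by continuity and compactness. This is a classical construction; see Grünwald and Dawid (2004). We write $\widehat e^{\,*}$ for the partition with the largest posterior probability under $\Pi^*$.

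### 3.2 The Bayesian modularity

For a set $\mathcal B$ of $N$ pairs containing $O$ edges, put
$$p_q(\mathcal B)=q^O(1-q)^{N-O},\qquad\bar p(\mathcal B)=\frac{\mathrm B(O+\beta_1,N-O+\beta_2)}{\mathrm B(\beta_1,\beta_2)}.$$
Under the conjugate prior the posterior mode maximizes the Bayesian modularity of van der Pas and van der Vaart, which up to an additive constant is
$$Q_B(e)=\frac1{n^2}\sum_{a\le b}\log\bar p(\mathcal B_{ab}(e))+\frac1{n^2}\sum_a\log\Gamma(n_a(e)+\alpha).$$
Let $\widehat e$ maximize $Q_B$ over $\mathcal E$ and let $\widehat e_s$ maximize it over $\mathcal E_s$. The latter is the posterior mode for the conjugate prior conditioned on $\mathcal E_s$.

### 3.3 Similarity to the likelihood modularity, and a weighted comparison

The likelihood modularity of Bickel and Chen (2009) replaces $\bar p$ by $\max_qp_q$ and omits the second sum. Define
$$\chi(\mathcal B)=\log\frac{\bar p(\mathcal B)}{\max_qp_q(\mathcal B)},\qquad\Lambda_q(\mathcal B)=N\,\mathrm{KL}(O/N\,\|\,q).$$
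On $\mathcal E_s$ the difference $\chi$ is nearly the same for every block.

**Lemma 3.1.** We have $-C\log(N+2)\le\chi(\mathcal B)\le0$. If $s^2/8\le N\le\kappa^2s^2$ and $\rho/\kappa\le q\le\rho\le1-1/\kappa$, then
$$|\chi(\mathcal B)-\chi_0|\le C+C\log(1+\Lambda_q(\mathcal B)).$$
Here $\chi_0=(\beta_1-\frac12)\log(1+s^2\rho)-2\beta_1\log s$, and $C$ depends only on $\kappa,\beta_1,\beta_2$.

We analyse $\widehat e^{\,*}$ through an explicit classifier based on the quadratic approximation of these modularities. An edge between two misclassified nodes carries information on both, but a modularity counts it once. We therefore give such edges up to twice the weight.

Let $\mathbb S$ be the space of symmetric $n\times n$ matrices with inner product $\langle Y,Y'\rangle=\frac12\operatorname{tr}(YY')$. It has orthonormal coordinates $Y_{ij}$, $i<j$, and $Y_{ii}/\sqrt2$. We write $M_{xy}$ for the entries of an operator $M$ in these coordinates.

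For $e,e'\in\mathcal E_s$, the matrix $X=(H_e-H_{e'})^2$ commutes with $H_e$ and $H_{e'}$. Define operators on $\mathbb S$ by
$$\mathcal H_eY=H_eYH_e,\qquad WY=Y+\frac{1-2t}4(XY+YX+2XYX),\qquad M_e=W\mathcal H_e .$$
For a pair $x$, let $\widehat v_x(e)=O(N-O)/(N(N-1))$ be the sample variance in the block of $e$ containing $x$. Put
$$Q(e\mid e')=\langle A,M_eA\rangle-\sum_{\text{pairs }x}(M_e)_{xx}\,\widehat v_x(e).$$
Say that $e$ *beats* $e'$ if $Q(e\mid e')>Q(e'\mid e)$. Let $\widetilde e\in\mathcal E_s$ beat every labelling in $\mathcal E_s$ that defines a different partition. If there is no such labelling, choose $\widetilde e$ arbitrarily. This classifier uses only $n$, $K$, $s$ and $\kappa$. Estimation by pairwise tests goes back to Le Cam and Birgé; see Birgé (2006).

### 3.4 Identifiability and consistency

Write $e\equiv z$ if the two labellings define the same partition. A classifier $\check e$ is *strongly consistent* on a sequence of parameter sets if $\mathbb P(\check e\equiv z)\to1$ uniformly on those sets.

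Identifiability requires distinct rows of $P$. We measure their separation in two ways:
$$\Delta^2=\min_{a\ne b}\sum_cn_c(z)(P_{ac}-P_{bc})^2,\qquad D=\min_{a\ne b}D_{ab},$$
where $D_{ab}$ is the Chernoff information
$$D_{ab}=\max_{0\le\theta\le1}\ -\sum_cn_c(z)\log\bigl(P_{ac}^\theta P_{bc}^{1-\theta}+(1-P_{ac})^\theta(1-P_{bc})^{1-\theta}\bigr).$$
If all entries of $P$ are $(1+o(1))\rho$ with $\rho\le1/2$, then $D\sim\Delta^2/(8\rho(1-\rho))$. By a union bound, an oracle that classifies each node knowing $P$ and all other labels succeeds once $D\ge(1+\epsilon)L$.

### 3.5 Consistency results and assumptions

We distinguish two cases.

- In the *dense case*, $P$ is any symmetric matrix with entries in $[0,1]$, and $v=1/4$.
- In the *sparse case*, the entries lie in $[(1-\gamma)\rho,\rho]$ with $\rho\le1/2$ and $0<\gamma\le1$, and $v=\rho(1-\rho)$. We assume $s\rho\gg\log n$ and $\gamma t\to0$.

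If $K^2\gg n\log n$, then $t\to0$, so that the sparse case allows $\gamma=1$ and hence all matrices with entries at most $\rho$. In either case let $\mathcal P(d)$ be the set of such $(z,P)$ with $z\in\mathcal E_s$ and $\Delta^2\ge8vd$.

**Theorem 3.2 (sharp threshold).** Let $0<\epsilon<1$, and consider the dense or the sparse case.

(i) On $\mathcal P=\mathcal P((1+\epsilon)D^*)$, the classifier $\widetilde e$ and the posterior mode $\widehat e^{\,*}$ are strongly consistent. The posterior probability of the true partition tends to one in probability, uniformly on $\mathcal P$.

(ii) Suppose that $K\to\infty$, $s\ge\log^4n$ and $(1+1/\log n)s\le n/K\le\kappa s/2$. In the sparse case suppose also that $\gamma\ge K^{-1/4}$. Then every sequence of classifiers $\check e$ satisfies
$$\inf_{\mathcal P((1-\epsilon)D^*)}\mathbb P(\check e\equiv z)\to0.$$

**Theorem 3.3 (strong consistency under the conjugate prior).** Suppose that $z\in\mathcal E_s$ and $\rho/\kappa\le P_{ab}\le\rho\le1-1/\kappa$ for some $\rho=\rho_n$. For every $0<\epsilon<1$ there is a constant $C_0=C_0(\epsilon,\kappa,\alpha,\beta_1,\beta_2)$ such that:

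(i) $\widehat e$ is strongly consistent if $D\ge(1+\epsilon)L+C_0(K/s)\log s$;

(ii) $\widehat e_s$ is strongly consistent if $D\ge(1+\epsilon)L+C_0K/s$.

Neither theorem assumes assortativity or a rank condition. Since $D^*\sim L$ if and only if $K^2=o(n\log n)$, Theorem 3.2 shows where adaptation to unknown parameters stops being free. Theorem 3.3(ii) attains the oracle condition on this whole range, with no separate assumption on the degrees. By Theorem 3.2(ii) with $\gamma=K^{-1/4}$, neither its leading constant nor this range can be improved.

The closest precedents for the form of $D^*$ concern Gaussian mixtures. Ndaoud (2022) found a threshold of this form for two components, and Chen and Yang (2021) for at most logarithmically many. For many components, Even et al. (2024) determined its order, and Even et al. (2025) gave related conditions for Gaussian biclustering up to logarithmic factors. Our formula is that of Chen and Yang in dimension $K$, with $\log(nK)$ in place of $\log n$. It does not follow from their result. Here the $K$ coordinates are themselves the unknown classes, every edge serves two nodes, and labellings far from $z$ compete on the same scale as single errors.

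## 4 Application

### 4.1 A fixed number of classes

Let $K$ and $\pi>0$ be fixed, with independent labels. If $P$ is fixed with distinct rows and $0<P<1$, then $D\asymp n$. If $P=\rho_nS$ with $\rho_n\to0$ and $S>0$ fixed with distinct rows, then $D\sim n\rho_nC(\pi,S)$, where
$$C(\pi,S)=\min_{a\ne b}\max_{0\le\theta\le1}\sum_c\pi_c\bigl(\theta S_{ac}+(1-\theta)S_{bc}-S_{ac}^\theta S_{bc}^{1-\theta}\bigr).$$
Theorem 3.3(i) therefore contains both parts of the theorem of van der Pas and van der Vaart. It replaces their condition $n\rho_n\gg\log^2n$ by $\liminf n\rho_nC(\pi,S)/\log n>1$.

### 4.2 Many classes

Let $s\sim n/K$. For $K\sim\sqrt{cn\log n}$,
$$D^*\sim\tfrac34\bigl(1+\sqrt{1+2c/3}\bigr)\log n .$$
At $c=12$ this is twice the oracle's level $L$. For $K=n^a$ with $1/2<a<1$, the threshold is
$$\Delta^2\sim4v\,n^{a-1/2}\sqrt{(1+a)\log n},$$
which exceeds the oracle's level by a power of $n$.

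## 5 Discussion

The threshold is a worst-case statement, and special matrices can be easier. The prior $\Pi^*$ has no closed form, and $\widetilde e$ requires an exhaustive search. We do not know whether an explicit hierarchical prior attains $D^*$ for all $K$.

When $K^2\gtrsim n\log n$, two sparse regimes are not covered. One is $s\rho=O(\log n)$. The other is $K^2\asymp n\log n$ with entries of $P$ that differ by constant factors. The case of unknown $K$ also remains open.

## Appendix: Proofs

Each proof is followed by its supporting lemmas, and notation introduced in a subsection is local to it. Inequalities are asserted for large $n$, and $o(\cdot)$ terms are uniform in the parameters and labellings. Besides the inequalities of Hoeffding and Bernstein we use two standard facts.

*Chernoff's bound* (Hoeffding, 1963). If $q$ is the average edge probability in $\mathcal B$, then $\mathbb P(\Lambda_q(\mathcal B)>x)\le2\mathrm e^{-x}$.

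*Finner's inequality* (Finner, 1992). Let $f_l\ge0$ be functions of independent variables, with weights $\omega_l>0$. If for each variable the weights of the functions depending on it sum to at most one, then $\mathbb E\prod_lf_l^{\omega_l}\le\prod_l(\mathbb Ef_l)^{\omega_l}$.

### A.1 Strong consistency above the threshold

Let $\Theta=(P_{z_iz_j})_{i,j}/\sqrt v$, let $\Xi$ be its diagonal part, and let $\xi=(A-\mathbb EA)/\sqrt v$. Then $A/\sqrt v=\Theta-\Xi+\xi$. The matrix $\Xi$ commutes with $H_z$, and $\|\Xi\|_{op}\le2$.

For a symmetric operator $M$ on $\mathbb S$, put $M[\xi]=\sum_{x\ne y}M_{xy}\xi_x\xi_y$. If $\|M\|_{op}<1$, put
$$\Psi(M,h)=-\tfrac12\log\det(I-M)-\tfrac12\operatorname{tr}M+\tfrac12\langle h,(I-M)^{-1}h\rangle .$$
This is $\log\mathbb E\exp\bigl(\frac12\langle\zeta,M\zeta\rangle-\frac12\operatorname{tr}M+\langle h,\zeta\rangle\bigr)$ for a standard normal vector $\zeta$.

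**Proof of Theorem 3.2(i).**

*Step 1: two events.* In the dense case let $\Omega$ be the whole sample space. In the sparse case let $\Omega$ be the event that the average of $\xi$ over every submatrix with at least $s$ rows and $s$ columns is at most $C\sqrt{\log n/s}=o(\sqrt v)$ in absolute value. It suffices to check the at most $n^{2s}$ submatrices of size $s\times s$, so $\mathbb P(\Omega)\to1$ by Bernstein's inequality.

Call a symmetric operator $M$ *averaging* if it annihilates constant matrices and every entry of $MY$ is a linear combination of such submatrix averages of $Y$, with total absolute weight at most $Ct$. Then $|M_{xy}|\le Cs^{-2}$ and $\sum_y|M_{xy}|\le C$. In the sparse case, moreover, $\|M\xi\|_\infty=o(\sqrt v)$ on $\Omega$ and $\|M\Theta\|_\infty\le Ct\gamma\rho/\sqrt v=o(\sqrt v)$. Thus Lemma A.2 applies to $(M,M\Theta)$ whenever $\|M\|_{op}\le2/3$.

For $b<c$ let $f=\mathbf 1_{V_b}/|V_b|-\mathbf 1_{V_c}/|V_c|$, and define $G_{bc}Y=ff^TYH_z+H_zYff^T$. Then $\langle Y,G_{bc}Y\rangle=\|H_zYf\|^2$. So $G_{bc}$ is positive semidefinite, with rank at most $K$ and norm at most $4/s$. The number $S_{bc}=\langle\Theta,G_{bc}\Theta\rangle$ is at least $\Delta^2/v$, whence $tS_{bc}\ge4L$.

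Fix a small $\eta>0$, and let $\Omega'$ be the event that
$$2\langle G_{bc}\Theta,\xi\rangle+G_{bc}[\xi]\ge-\eta S_{bc}\qquad\text{for all }b<c.\tag{1}$$
Apply Lemma A.2 to the averaging operator $-(3t/\eta)G_{bc}$. The probability that $\Omega$ holds and (1) fails for given $b,c$ is at most
$$\exp\bigl(-\tfrac32tS_{bc}+C_\eta(t^2K/s^2+t^2S_{bc}/s+1)\bigr)\le n^{-4}.$$
Hence $\mathbb P(\Omega\cap\Omega')\to1$.

*Step 2: principal angles.* Fix $e\in\mathcal E_s$ with $e\not\equiv z$, so that $g=g(e)\ge1$. Let $X,W,M_e,M_z$ refer to the pair $(e,z)$. Define
$$GY=\mathcal H_z(XY+YX),\qquad J=M_e-M_z,\qquad M=tJ+t(1-t)G,$$
and put $S=\langle\Theta,G\Theta\rangle$ and $u=K-\operatorname{tr}(H_eH_z)$. The operator $M$ is averaging, because $X\mathbf 1=0$ and $X$ has absolute row sums at most 4.

Since $H_zXH_z=H_z(I-H_e)H_z$, we have $\langle Y,GY\rangle=\|(I-H_e)\mathcal H_zY\|_F^2$. Lemma 2.1 now gives $G=\sum_{b<c}w_{bc}G_{bc}$ and
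$$tS\ge2(1+\epsilon)Lg,\qquad u\le g/s,\qquad t^2Ku\le(1-2t)Lg.\tag{2}$$

We use the standard decomposition of two subspaces (Halmos, 1969). By the singular value decomposition, the ranges of $H_z$ and $H_e$ have orthonormal bases $a_1,\dots,a_K$ and $b_1,\dots,b_K$ with $a_j^Tb_l=\delta_{jl}\sqrt{1-x_j}$. Here $x_j\in[0,1]$ and $\sum_jx_j=u$. Both $a_j$ and $b_j$ are eigenvectors of $X$ with eigenvalue $x_j$.

For $j\le l$, let $a_{jl}$ and $b_{jl}$ be the unit vectors of $\mathbb S$ proportional to $a_ja_l^T+a_la_j^T$ and $b_jb_l^T+b_lb_j^T$. The spans of $\{a_{jl},b_{jl}\}$ are mutually orthogonal, and $M$ vanishes on the orthogonal complement of their sum. Take $p,\sigma,T,T',\ell$ from Lemma A.1 with $(x,y)=(x_j,x_l)$. Then $\langle a_{jl},b_{jl}\rangle^2=1-\sigma$, and on this span
$$G=p\,a_{jl}a_{jl}^T,\qquad M=T\,b_{jl}b_{jl}^T-T'a_{jl}a_{jl}^T.$$
On the same span $M$ has trace $\ell$, and Lemma A.1 gives
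$$\det(I-M)=1-\ell-TT'\sigma\ge\mathrm e^{-tp},\qquad\langle a_{jl},(I-M)^{-1}a_{jl}\rangle=\frac{1-T\sigma}{1-\ell-TT'\sigma}\le1 .$$
It also gives $\|M\|_{op}\le1/2$. Now $\Theta$ is a linear combination of the $a_{jl}$, and $M+M(I-M)^{-1}M=(I-M)^{-1}-I$. Therefore
$$\tfrac12\langle\Theta,M\Theta\rangle+\Psi(M,M\Theta)\le\tfrac12\sum_{j\le l}(tp-\ell)=\tfrac12t^2(K+1)u.\tag{3}$$
Since $\sigma\le p\le2$, the decomposition also shows that
$$\|\mathcal H_e-\mathcal H_z\|_F^2+\|J\|_F^2\le CKu,\qquad\|\Theta-\mathcal H_e\Theta\|^2\le S,\qquad\|M\|_F^2+\|M\Theta\|^2\le CtS.\tag{4}$$

*Step 3: remainder terms.* The variance correction in $Q(e\mid z)$ is a quadratic form $\langle A,U_eA\rangle$. On a block of $e$ with $N$ pairs, $(M_e)_{xy}$ is a nonnegative constant, and $U_e$ is the centring projection multiplied by $N/(N-1)$ times that constant. Thus $U_e$ is positive semidefinite with absolute row sums at most $Cs^{-2}$, and $(U_e)_{xx}=(M_e)_{xx}$ for every pair $x$. The same holds for $U_z$, which annihilates $\mu=\Theta-\Xi$.

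Expanding the quadratic forms gives
$$\begin{aligned}&\frac t{2v}\bigl(Q(e\mid z)-Q(z\mid e)\bigr)+\frac{t(1-t)}2\bigl(S+2\langle G\Theta,\xi\rangle+G[\xi]\bigr)\\&\qquad=\tfrac12\langle\Theta,M\Theta\rangle+\tfrac12(M+M')[\xi]+\langle M\Theta+h',\xi\rangle+r_0.\end{aligned}\tag{5}$$
Here $M'$ is the off-diagonal part of $t(U_z-U_e)$, and
$$h'=-tJ\Xi-tU_e\mu,\qquad r_0=-t\langle\Xi,J\Theta\rangle+\tfrac t2\langle\Xi,J\Xi\rangle-\tfrac t2\langle\mu,U_e\mu\rangle .$$
We show that $\|M'\|_F^2$, $\|h'\|^2$ and $r_0$ are at most $o(tS)$.

For distinct pairs $x,y$ we have $(U_e)_{xy}=-(M_e)_{xy}k^e_{xy}$. Here $k^e_{xy}=1/(N-1)$ if $x,y$ share a block of size $N$, and $k^e_{xy}=0$ otherwise. With $\phi(w)=w/(1-w)$ we have $k^e_{xy}=\phi((\mathcal H_e)_{xy})$, up to an error $O(|E_a|^{-3})$ inside $\mathcal B_{aa}(e)$. Both factors of $(U_e)_{xy}$ are $O(s^{-2})$. The same holds for $z$, so (4) and (2) yield
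$$\|M'\|_F^2\le Ct^2s^{-4}(Ku+K/s^2)=o(tS).$$

Since $\|H_e-H_z\|_F^2=2u$, we have $\|J\Xi\|^2\le Cu$. Also $\|U_e\mu\|\le Cs^{-2}\|\Theta-\mathcal H_e\Theta\|$. Hence $\|h'\|^2=o(tS)$.

The matrix $J\Xi$ has rank at most $2K$, so $t|\langle\Xi,J\Xi\rangle|\le Ct\sqrt{Ku}=o(tS)$. To bound $\langle\Xi,J\Theta\rangle$, put $F=I-H_e$, so that $\|F\Theta\|_F^2=S$ and $\|FH_z\|_F^2=u$. The part of $J\Theta$ without a factor $X$ is $F\Theta F-F\Theta-\Theta F$. The traces
$$\operatorname{tr}(\Xi F\Theta)=\operatorname{tr}(\Xi H_zF\,F\Theta),\qquad\operatorname{tr}(\Xi F\Theta F)=\operatorname{tr}(\Xi\,F\Theta\,H_zF)$$
are both at most $2\sqrt{uS}$ in absolute value. Every other term of $J\Theta$ is a bounded multiple of a product of contractions with $X\Theta$ or its transpose. The trace norm of $X\Theta$ is at most $\|H_e-H_z\|_F\|F\Theta\|_F=\sqrt{2uS}$. Thus $t|\langle\Xi,J\Theta\rangle|\le Ct\sqrt{uS}=o(tS)$. The last term of $r_0$ is nonpositive.

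The operator $M'$ has absolute row sums $O(s^{-2})$. In the sparse case it follows that $\|M'\xi\|_\infty=o(\sqrt v)$, and also $\|h'\|_\infty\le C\rho/(s\sqrt v)=o(\sqrt v)$. So Lemma A.2 applies to $(M+M',M\Theta+h')$. By (4) and the estimates just proved,
$$\Psi(M+M',M\Theta+h')\le\Psi(M,M\Theta)+o(tS).$$

*Step 4: consistency of $\widetilde e$.* If $\Omega'$ holds and $z$ does not beat $e$, the left side of (5) is at least $\frac12t(1-t)(1-\eta)S$. By Markov's inequality, Lemma A.2 and (3),
$$\log\mathbb P(\Omega,\ \Omega',\ z\text{ does not beat }e)\le-\tfrac12(1-C\eta)t(1-t)S+\tfrac12t^2(K+1)u .$$
For small $\eta$, (2) bounds the right side by
$$-(1+\tfrac\epsilon2)(1-t)Lg+\tfrac12(1-2t)Lg+g\le-(\tfrac12+\tfrac\epsilon5)Lg .$$
Sum over the partitions with $(1+\delta)^j\le g<(1+\delta)^{j+1}$ by Lemma A.3, and then over $j\ge0$. For small $\delta$ the total tends to zero. Hence $\widetilde e$ is strongly consistent.

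*Step 5: the posterior.* Write $\Pi^*=(\Pi_0+\Pi_1)/2$. For $\vartheta\in\mathcal P$, let $r(\vartheta)$ be the expected squared distance, under $\vartheta$, between the $\Pi^*$-posterior and the point mass at the true partition.

Every graph that is possible under some $\vartheta$ has positive probability under $\Pi_0$. The posterior therefore varies smoothly when $\Pi_1$ is moved towards the point mass at $\vartheta$. Since the posterior minimizes the average squared loss, the derivative of $R$ in this direction is $\frac12(r(\vartheta)-\int r\,d\Pi_1)$. It is nonpositive by the choice of $\Pi^*$. Comparing the posterior with the point mass at $\widetilde e$, we obtain
$$\sup_{\vartheta\in\mathcal P}r(\vartheta)\le\int r\,d\Pi_1\le2R(\Pi^*)\le4\sup_{\mathcal P}\mathbb P(\widetilde e\not\equiv z)\to0.\qquad∎$$

**Lemma A.1.** For $x,y\in[0,1]$ and $0<t\le1/2$, put
$$p=x+y,\quad\sigma=p-xy,\quad q=\tfrac14(p+2xy),\quad T=t\bigl(1+(1-2t)q\bigr),\quad\ell=t(1-t)p,\quad T'=T-\ell.$$
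Then
$$0\le T'\le T\le\tfrac12,\qquad1-\ell-TT'\sigma\ge\mathrm e^{-tp},\qquad T\sigma(1-T')\ge\ell.$$

*Proof.* Let $b=1-2t$ and $d=(p-2xy)/4$. Then $T'=t(1-p/2-bd)$. The first assertion follows from $q\le1$ and $d\le1-p/2$, the latter because $xy\ge p-1$.

Next, $\sigma(1+q)-p=\frac14(x-y)^2+xyd$ and $|x-y|\le4d$. Hence $p\le\sigma(1+q)\le p(1+d)$. Together with $\sigma\le p$ this gives $\sigma(1+bq)\le p(1+bd)$, and so
$$TT'\sigma\le t^2p(1+bd)(1-p/2-bd)\le t^2p(1-p/2).$$
Thus $1-\ell-TT'\sigma\ge1-tp+t^2p^2/2\ge\mathrm e^{-tp}$.

As $\sigma\ge p/(1+q)$, the last assertion follows from $(1+bq)(1-T')\ge(1-t)(1+q)$. This rearranges to
$$p\ge\frac{2q}{1+bq}+\frac{2bq}{1+b}.$$
The right side is nondecreasing in $b\in[0,1]$, so it suffices to show $1+p\ge(1+4q+q^2)/(1+q)$. From $xy\le p^2/4$ we get $(1+p)^2\ge1+8q$. Finally,
$$(1+8q)(1+q)^2-(1+4q+q^2)^2=2q-q^2-q^4\ge0.\qquad∎$$

**Lemma A.2.** Let $M$ be symmetric with $\|M\|_{op}\le2/3$, $|M_{xy}|\le Cs^{-2}$ and $\sum_y|M_{xy}|\le C$. In the sparse case assume also that $\|h\|_\infty=o(\sqrt v)$, and that $\|M\xi\|_\infty=o(\sqrt v)$ on $\Omega$. Then for every $\eta>0$,
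$$\log\mathbb E\,\mathbf 1_\Omega\exp\bigl(\tfrac12M[\xi]+\langle h,\xi\rangle\bigr)\le\Psi(M,h)+\eta(\|M\|_F^2+\|h\|^2)+C_\eta .$$

*Proof.* Fix a large integer $r$. Suppose that a symmetric $\widetilde M$ arises from $M$ by setting some entries to zero and multiplying the others by a common $\theta\in[1,1+C/r]$, and that $\|\widetilde M-M\|_{op}\le C/r$. Put $w=(I-\widetilde M)^{-1}h$. By convexity of $\Psi$,
$$\Psi(\widetilde M,h)-\Psi(M,h)\le\tfrac12\operatorname{tr}\bigl[(\widetilde M-M)\bigl(\widetilde M+\widetilde M^2(I-\widetilde M)^{-1}+ww^T\bigr)\bigr]\le\frac Cr(\|M\|_F^2+\|h\|^2).\tag{6}$$
The last step uses $\operatorname{tr}[(\widetilde M-M)\widetilde M]=(1-1/\theta)\|\widetilde M\|_F^2$ and the positive semidefiniteness of the other two terms.

In the dense case $\mathbb E\mathrm e^{f\xi_x}\le\mathrm e^{f^2/2}$ for all real $f$. The exponent is affine in each coordinate, so replacing the coordinates one by one by standard normal variables increases the expectation. Apply (6) with $\widetilde M$ the off-diagonal part of $M$.

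In the sparse case we use a truncated version of the usual decoupling argument. Assign the coordinates independently and uniformly to $r$ groups. Let $M^\pi$ keep the entries of $M$ between different groups, multiplied by $r/(r-1)$. Then $M[\xi]$ is the mean of $M^\pi[\xi]$ over the grouping $\pi$.

Let $\xi^j$ be the restriction of $\xi$ to group $j$. Given an outcome in $\Omega$, Hoeffding's inequality shows that with probability at least $1-n^{-5}$ the grouping satisfies, for all $j$,
$$\max_x\sum_{y\text{ in group }j}|M_{xy}|\le\frac Cr,\qquad\|M\xi^j\|_\infty\le\|M\xi\|_\infty+\frac{C\sqrt{\log n}}{s\sqrt v}\le\varepsilon_n\sqrt v,$$
for a deterministic $\varepsilon_n\to0$. Since $|M^\pi[\xi]|\le n^4$, Jensen's inequality over these groupings gives
$$\mathbf 1_\Omega\,\mathrm e^{M[\xi]/2}\le C\,\mathbb E_\pi\Bigl[\mathrm e^{M^\pi[\xi]/2}\,\mathbf 1\{\|M^\pi-M\|_{op}\le C/r\}\prod_j\mathbf 1\{\|M\xi^j\|_\infty\le\varepsilon_n\sqrt v\}\Bigr].$$

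Multiply by $\mathrm e^{\langle h,\xi\rangle}$, fix $\pi$, and integrate out one group at a time. The exponent is affine in $\xi^j$. The indicators of the other groups force its coefficient vector $f$ to satisfy $\|f\|_\infty=o(\sqrt v)$. Drop the $j$th indicator and use
$$\log\mathbb E\mathrm e^{\theta(A_x-\mathbb EA_x)}\le v(\mathrm e^{|\theta|}-1-|\theta|).$$
With $\zeta^j$ a centred normal vector on group $j$ with covariance $(1+1/r)I$, this gives
$$\mathbb E\mathrm e^{\langle f,\xi^j\rangle}\le\mathbb E\mathrm e^{\langle f,\zeta^j\rangle}\le2\,\mathbb E\mathrm e^{\langle f,\zeta^j\rangle}\mathbf 1\{\|M\zeta^j\|_\infty\le\varepsilon_n'\sqrt v\}$$
for a deterministic $\varepsilon_n'\to0$. For the second inequality, note that exponential tilting shifts $\zeta^j$ by $(1+1/r)f$. Under the tilted law, therefore, $\|M\zeta^j\|_\infty\le C\|f\|_\infty+C\sqrt{\log n}/s=o(\sqrt v)$ with probability at least $1/2$.

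After $r$ steps all coordinates are normal. The resulting bound is $C2^r\exp\Psi\bigl((1+1/r)M^\pi,\sqrt{1+1/r}\,h\bigr)$. Apply (6) and take $r$ large. ∎

**Lemma A.3.** Fix $0<\delta<1/4$. For large $n$ and all real $x\ge1$, the labellings $e\in\mathcal E_s$ with $g(e)\le x$ define at most $\exp((\frac12+\delta)Lx)$ partitions.

*Proof.* Call a class *mixed* if $m_a>\delta s$. Call it *special* if it is mixed or shares its plurality label with another class. By Lemma 2.1 there are at most $3x/(\delta s)$ special classes. Label every other class by its plurality label.

First record the labels, plurality labels, minority sizes and non-minority members of the special classes. There are $\exp(C_\delta x(1+L/s))=\exp(o(Lx))$ possibilities.

Next record the minority nodes. For a mixed class there are at most $\binom n{m_a}\le(C_\delta K)^{m_a}$ choices. Let $m''$ be the number of minority nodes in mixed classes, and $m'$ the number in the other classes. The latter nodes and their labels can be chosen in at most $(nK)^{m'}$ ways.

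Every unrecorded node has $e_i=z_i$, so this determines $e$. By Lemma 2.1(b), $m''+2(1-\delta)m'\le x$. Since $\log K\le L/2$, we get $m''\log K+m'L\le Lx/(2(1-\delta))$. ∎

### A.2 Inconsistency below the threshold

**Proof of Theorem 3.2(ii).** In the dense case put $\rho=1/2$. By passing to subsequences we may assume that $K/(sL)$ tends to zero (case 1) or is bounded away from zero (case 2). We construct a prior that gives mass $1-o(1)$ to $\mathcal P((1-\epsilon)D^*)$ and under which the posterior probability of the true partition tends to zero in probability. This suffices, because the average success probability of any classifier is at most $\delta+\mathbb P(\Pi(z\mid A)\ge\delta)$ for every $\delta>0$.

*Step 1: the prior.* Call $K_0=\lceil K/\log K\rceil$ of the classes *row classes* and the others *column classes*. Give each row class $s$ fixed nodes. Let $n'=\lfloor K_0s/\log^3n\rfloor$ *free* nodes have independent uniform row labels. Spread the remaining nodes evenly over the column classes, which then have fixed sizes $n_c\sim n/K$. With probability tending to one, each row class receives at most $Cs/L^3$ free nodes, and $z\in\mathcal E_s$. Distinct labellings in the support define distinct partitions.

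Put $d=(1-\epsilon/2)L$. In case 1 let $D'=d$. In case 2 define $D'$ by $D'^2/(D'+K/(4s))=d$, so that $D'\asymp\sqrt{KL/s}$. In both cases $D'\ge(1-\epsilon/2-o(1))D^*$. Set
$$\rho_0=(1-\tfrac12K^{-1/4})\rho,\qquad\omega^2=4vD'/n.$$
Entries of $P$ between row classes equal $\rho_0$. The other entries are independent, up to symmetry, with mean $\rho_0$ and variance $\omega^2$. In case 1 they are $\rho_0\pm\omega$, and we reveal $P$. In case 2 they are $\mathrm{Beta}(\nu\rho_0,\nu(1-\rho_0))$, where $\nu\sim n/(4D')$.

In case 2 we have $K\gtrsim\sqrt n$ and $\nu\rho\gg L$. The gamma representation of the beta law and Bernstein's inequality give $|P_{ac}-\rho_0|\le C\omega\sqrt L=o(K^{-1/4}\rho)$ outside an event of probability $n^{-20}$. In case 1, $\omega=o(K^{-1/2}\rho)$. So the entries lie in the required range. Hoeffding's inequality, after truncation in case 2, gives $\Delta^2\ge(2-o(1))n\omega^2=(8-o(1))vD'$. Hence $(z,P)\in\mathcal P((1-\epsilon)D^*)$ with probability tending to one.

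*Step 2: the plug-in model.* For a row class $a$ and a column class $c$, let $\widehat P_{ac}$ be the posterior mean of $P_{ac}$ given the edges among the fixed nodes. In case 1 it equals $P_{ac}$. In case 2 it is based on $N=sn_c$ pairs and has variance
$$\widehat\omega^2=\frac{\omega^2N}{\nu+N}\sim\frac{4vd}n,$$
and Bernstein's inequality gives $|\widehat P_{ac}-\rho_0|\le C\widehat\omega\sqrt L$ outside an event of probability $n^{-19}$. In both cases Hoeffding's inequality shows that with probability tending to one, uniformly in the row classes $a,b$,
$$\frac1v\sum_cn_c(\widehat P_{ac}-\rho_0)(\widehat P_{bc}-\rho_0)=4d\,\delta_{ab}+o(L).\tag{7}$$
Condition on such a $\widehat P$.

Let $A_i$ be the vector of edge indicators between a free node $i$ and the column nodes. The other edges of $i$ carry no information. Let $p_a$ be the product law for $A_i$ with probabilities $\widehat P_{ac}$. Call $i$ *confusing* if $p_b(A_i)\ge p_{z_i}(A_i)$ for some row class $b\ne z_i$.

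Apply Lemma A.4 to every subset of $K_1=2\vee\lfloor K^{1-3\epsilon/4}\rfloor$ row classes, and average over the subsets. If $A_i$ had law $p_{z_i}$, node $i$ would be confusing with probability at least $q=K_1\mathrm e^{-d-o(L)}$. Since $n'=n^{1-o(1)}$ and $\log K\le L/2$,
$$n'q\ge\exp(\epsilon L/8-o(L)).\tag{8}$$

*Step 3: the other free nodes add little information.* For a set $F$ of free nodes with $i\notin F$, let $p_b^F$ be the predictive law of $A_i$ given $z_i=b$, the edges among the fixed nodes, and $(z_j,A_j)_{j\in F}$. In case 1, $p_b^F=p_b$, and we call every $F$ regular. In case 2, call $F$ *regular* if the corresponding posterior means satisfy $|\widehat P_{bc}^F-\widehat P_{bc}|\le C\widehat\omega/L$ for all $b,c$.

This difference equals $(O_1-N_1\widehat P_{bc})/(\nu+N+N_1)$, where $O_1$ counts the edges among the $N_1\le CN/L^3$ additional pairs. By Bernstein's inequality the numerator is at most $C\sqrt{N_1\rho L}+CN_1\omega\sqrt L$ in absolute value. Hence, with probability tending to one, all sets of free nodes of the forms $\{j:j<i\}$ and $\{j:j\ne i\}$ are regular.

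We claim that for regular $F$ and all $a,b$,
$$|\log(p_b^F/p_b)|\le C\sqrt L\quad\text{outside a set of probability }n^{-10}\text{ under both }p_a\text{ and }p_a^F.\tag{9}$$
Only case 2 needs proof. Let $x_c$ be the number of edges from $i$ to class $c$. Under all these laws the $x_c$ are independent, and $|x_c-n_c\rho_0|\le C\sqrt{s\rho L}$ outside an event of probability $n^{-13}$. Condition on these ranges.

Put $p=\widehat P_{bc}^F$ and $\tau=1/(\nu+N+N_1)$, so that $\tau s\le C\sqrt{L/(Ks)}$. Class $c$ contributes to $\log(p_b^F/p_b)$ a binomial log likelihood ratio of $p$ against $\widehat P_{bc}$. This is at most $C\sqrt{s\rho L}\,\widehat\omega/(\rho L)\le CK^{-1/2}$ in absolute value. It also contributes
$$\sum_{0\le j<x_c}\log\Bigl(1+\frac{j\tau}p\Bigr)+\sum_{0\le j<n_c-x_c}\log\Bigl(1+\frac{j\tau}{1-p}\Bigr)-\sum_{0\le j<n_c}\log(1+j\tau),$$
which equals
$$\frac\tau2\Bigl[\frac{(x_c-n_cp)^2}{p(1-p)}-\frac{x_c}p-\frac{n_c-x_c}{1-p}+n_c\Bigr]+O(\tau^2s^3)=O(\tau sL+\tau^2s^3)=O(K^{-1/2}).$$

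Each class thus contributes a term bounded by $CK^{-1/2}$. Under $p_b$ its exponential has mean $1+O(n^{-13})$, so the term has mean $O(1/K)$. By Pinsker's inequality, changing $p_b$ to $p_a$ or $p_a^F$ moves the law of $x_c$ by at most $C\sqrt{s/\rho}\,|\widehat P_{ac}-\widehat P_{bc}|+CK^{-1/2}$ in total variation. By (7) and the Cauchy–Schwarz inequality, the sum of the terms then has mean $O(\sqrt L)$. Hoeffding's inequality proves (9).

*Step 4: conclusion.* Reveal the free nodes one at a time. As long as the revealed set is regular, (9) shows that the next node is confusing with conditional probability at least $\mathrm e^{-C\sqrt L}(q-n^{-10})$. By (8) and comparison with a binomial variable, there are at least $\mathrm e^{\epsilon L/9}$ confusing nodes with probability tending to one.

Changing only the label of node $i$ to $b$ multiplies the posterior probability by $p_b^F(A_i)/p_{z_i}^F(A_i)$, where $F=\{j:j\ne i\}$. By (9) and a union bound, with probability tending to one every confusing node has a $b$ for which this ratio is at least $\mathrm e^{-2C\sqrt L}$. Hence $\Pi(z\mid A)\le\exp(2C\sqrt L-\epsilon L/9)\to0$. ∎

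**Lemma A.4.** Let $p_1,\dots,p_{K_1}$, $K_1\ge2$, be laws as in Step 2, with probabilities uniformly $(1+o(1))\rho_0$ that satisfy (7). If $2\log K_1\le d-cL$ for a constant $c>0$, then
$$\frac1{K_1}\sum_ap_a(p_b\ge p_a\text{ for some }b\ne a)\ge K_1\mathrm e^{-d-o(L)}.$$

*Proof.* Let $p_0$ be the product law with all probabilities $\rho_0$. Let $\lambda_u$ be the log likelihood ratio of the law with probabilities $\rho_0+u$ against $p_0$. Suppose that $u,w$ have entries $o(\rho_0)$ and squared norms $O(vL)$. A Taylor expansion in each coordinate gives, uniformly in $|\theta|\le1$,
$$\log\mathbb E_{\rho_0+w}\,\mathrm e^{\theta\lambda_u}=\theta\,w^Tu/v+\tfrac12\theta(\theta-1)\|u\|^2/v+o(L).$$

Let $p_{ab}$ be the product law whose probabilities are the averages of those of $p_a$ and $p_b$. Under $p_{ab}$, the display and (7) show that $\log(p_a/p_0)$, $\log(p_b/p_0)$ and $\log(p_{ab}/p_0)-d$ are $o_P(L)$. For $k\ne a,b$, the choice $\theta=1/2$ gives
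$$p_{ab}\bigl(\log(p_k/p_0)\ge-cL/2\bigr)\le\exp(-d/2+cL/4+o(L))=o(1/K_1).$$
So there is a set of $p_{ab}$-probability at least $1/2$ on which $p_a$ and $p_b$ strictly exceed all the other $p_k$, and $\min(p_a,p_b)\ge p_{ab}\,\mathrm e^{-d-o(L)}$. These $\binom{K_1}2$ sets are disjoint, and each contributes at least $\frac12\mathrm e^{-d-o(L)}$ to the sum in the lemma. ∎

### A.3 Strong consistency under the conjugate prior

Let $h^2(p,q)=1-\sqrt{pq}-\sqrt{(1-p)(1-q)}$, so that $h$ is a metric. Under the assumptions of Theorem 3.3,
$$D_{ab}\asymp s\sum_ch^2(P_{ac},P_{bc})\asymp\frac s\rho\sum_c(P_{ac}-P_{bc})^2.\tag{10}$$
In particular $K/s\le D\le CKs\rho$, and hence $s^2\rho\ge c$. Constants without a subscript depend only on $\kappa,\alpha,\beta_1,\beta_2$.

**Proof of Theorem 3.3.** We have $D\ge(3+2\epsilon)\log K$. This follows from $D\ge(1+\epsilon)L$ if $K\le\sqrt n\log n$, and from $D\ge K/s\ge\log^2n$ otherwise.

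Fix an integer $r\equiv1\pmod3$ with $(1-9/r)(1+2\epsilon/3)>1$. Then choose, in this order, $\eta$ small, $\delta<\eta$ small and $C_0$ large. Constants $C_\eta$ and $C_\delta$ may depend on all earlier choices. Put $\omega=\log s$ in part (i) and $\omega=1$ in part (ii). The choice of $C_0$ ensures that every term $C_\delta(1+\omega K/s)$ below is at most $\eta D$.

*Step 1: single-node tests.* Colour each true class with $r$ colours, as evenly as possible. For each colour, the nodes of the other colours form a *long set*. Split it into three *short sets* of $(r-1)/3$ colours each. Let $\ell_{ib}(J)$ be the log likelihood ratio of label $b$ against $z_i$, based on $(A_{ij})_{j\in J\setminus\{i\}}$, the true $P$ and the true labels of the other nodes.

By Markov's inequality at the optimal exponent, $\mathbb P(\ell_{ib}(J)\ge-D_{z_ib}/r)$ is at most $\mathrm e^{-(1-3/r)D_{z_ib}}$ for long $J$, and at most $\mathrm e^{-(1/3-2/r)D_{z_ib}}$ for short $J$.

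Call a set $S$ *thin* if $|S\cap V_c|\le\delta s$ for all $c$. With $\max\emptyset=0$, define
$$\begin{aligned}u_i&=\max\{D_{z_ib}:\ \ell_{ib}(J)\ge-D_{z_ib}/r\text{ for some short }J\},\\u_i^S&=\max\{D_{z_ib}:\ \ell_{ib}(J\cap S)\le-D_{z_ib}/r\text{ for some long or short }J\}.\end{aligned}$$
The following hold with probability tending to one:

(a) $\ell_{ib}(J)<-D_{z_ib}/r$ for all $i$, all $b\ne z_i$ and all long $J$;

(b) $\sum_{i\in V_c}u_i\le\eta\delta sD$ for all $c$;

(c) $\sum_iu_i^S\le\eta|S|D$ for all thin $S$.

Part (a) is a union bound. For (b), $\mathbb E\mathrm e^{u_i/r}\le1+3rK\mathrm e^{-(1/3-3/r)D}\le2$. Each pair affects two nodes, so Finner's inequality bounds the failure probability for given $c$ by $2^{\kappa s}\mathrm e^{-\eta\delta sD/(2r)}\le n^{-2}$.

For (c), the ratios of the edge probabilities are b$\,$ounded, so (10) gives $\mathbb E\mathrm e^{-\theta\ell_{ib}(J\cap S)}\le\mathrm e^{C_\theta\delta D_{z_ib}}$ for each $\theta>0$. Taking $\theta=r(4+4/\eta)$ and $\delta$ small yields $\mathbb E\mathrm e^{4u_i^S/\eta}\le1+1/n$. By Finner's inequality the failure probability for given $S$ is at most $2\mathrm e^{-2|S|D}$. The sum over nonempty $S$ tends to zero.

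*Step 2: a competing labelling.* Fix $e$ with $m=m(e)\ge1$, labelled so that it differs from $z$ at exactly $m$ nodes. There are at most $\mathrm e^{mD}$ such labellings. Call a label $a$ *good* if $|E_a\triangle V_a|\le\delta s$. Let $B$ be the set of the other, *bad*, labels, so that $k=|B|\le2m/(\delta s)$. Define
$$U=\{i:e_i=z_i\notin B\},\qquad S=\{i:z_i\notin B,\ e_i\ne z_i\},$$
$$V=\{i:z_i\in B\},\qquad I=\{i:e_i\notin B,\ e_i\ne z_i\}.$$
The sets $U,S,V$ partition the nodes, and $S$ is thin. The set $S\cup V$ has at most $C_\delta m$ elements and is the disjoint union of $I$ and the $E_a$, $a\in B$.

Give a node of $S$ the $r$ test sets $J\setminus S$ with $J$ long, each with weight $1/(r-1)$. Give a node of $V$ the three test sets $J\setminus S$ with $J$ a short set for its own colour, each with weight $1/2$. No test set contains the tested node, and the tests using any one pair have total weight at most one.

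A node $i\in I$ *passes* if $\ell_{ie_i}<0$ on each of its test sets; put $d_i=D_{z_ie_i}$. Any other node of $S\cup V$ passes if $\ell_{ib}<0$ on each of its test sets for all $b\ne z_i$; put $d_i=D$. Events (a)–(c) imply the event $\Omega_e$ that the set $F$ of nodes that do not pass satisfies
$$\sum_{i\in F}d_i\le\eta(|S|+\delta sk)D\le3\eta mD.\tag{11}$$

*Step 3: reduction to a mixture.* Call a block good if both its labels are good, and bad otherwise. There are at most $Kk$ bad blocks. Let $p_*(\mathcal B)$ be the true probability of the observations on $\mathcal B$. For good $a,b$, let $\mathcal B^0_{ab}$ consist of the pairs of $\mathcal B_{ab}(z)$ inside $U$. For $e'\in\{e,z\}$ put
$$\mathcal N(e')=\prod_{\text{good }a\le b}\frac{\bar p(\mathcal B_{ab}(e'))}{\bar p(\mathcal B^0_{ab})\,p_*(\mathcal B_{ab}(e')\setminus\mathcal B^0_{ab})}.$$
Up to a factor common to $e$ and $z$, the marginal likelihood of $e'$ is $\mathcal N(e')\prod_{\text{bad}}(\bar p/p_*)(\mathcal B_{ab}(e'))$. We make four estimates.

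First, Lemma A.6 with $\theta=3/\eta$ gives $\mathbb E\mathcal N(z)^{-\theta}\le\mathrm e^{C_\eta Km/s}$, because at most $mn$ pairs are removed from the good blocks. So $\mathcal N(z)\ge\mathrm e^{-\eta mD}$ outside an event of probability $\mathrm e^{-2mD}$.

Second,
$$\sum_{\text{bad}}\bigl[\chi(\mathcal B_{ab}(e))-\chi(\mathcal B_{ab}(z))\bigr]\le\eta mD.$$
In part (i) this holds because Lemma 3.1 bounds the sum by $CKk\log s$. In part (ii), $\chi_0$ cancels, and each $|\chi-\chi_0|$ has bounded exponential moments of every order by Lemma 3.1 and Chernoff's bound. The estimate then fails with probability at most $2C_\eta^{Kk}\mathrm e^{-3mD}\le\mathrm e^{-2mD}$. Thus the first two estimates hold for all $e$ simultaneously, with probability tending to one.

Third, on a block of $N\ge1$ pairs, $\max_qp_q$ is at most $\mathrm e^8$ times the maximum over the grid $\{j^2/N,\,1-j^2/N:\ j^2\le N/2\}$. Indeed, if $O\le N/2$, take $j=\lfloor\sqrt O\rfloor$ and bound the Kullback–Leibler divergence by the chi-square divergence. The other case is symmetric.

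Fourth, the ratio of the prior probabilities of $e$ and $z$ is at most $\mathrm e^{Cm}\Phi(e)$, where
$$\Phi(e)=\prod_{a\in B}\bigl(1\vee(|E_a|/s)\bigr)^{|E_a|}.$$
To see this, note that a class growing by $j$ nodes contributes at most $(|E_a|+\alpha)^j$, and a class shrinking by $j$ nodes at most $(cs)^{-j}$. The total growth equals the total shrinkage and is at most $m$.

Given these estimates, $Q_B(e)\ge Q_B(z)$ implies that, for some array $q=(q_{ab})$ of grid points on the bad blocks,
$$\Phi(e)\,\mathcal N(e)\,\mathcal L_q\ge\mathrm e^{-3\eta mD},\qquad\text{where }\mathcal L_q=\prod_{\text{bad}}(p_{q_{ab}}/p_*)(\mathcal B_{ab}(e)).\tag{12}$$
Let $H_q=\sum h^2(q_{e_ie_j},P_{z_iz_j})$, the sum being over the pairs in the bad blocks of $e$. The variables $\mathcal N(e)$ and $\mathcal L_q$ are independent and $\mathbb E\mathcal N(e)=1$. Hence
$$\mathbb E(\mathcal N(e)\mathcal L_q)^{1/2}\le\mathrm e^{-H_q}.\tag{13}$$

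*Step 4: the tests under the mixture.* The event $\Omega_e$ does not involve the pairs inside $U$. Therefore $\mathbb E[\mathcal N(e)\mathcal L_q\mathbf 1_{\Omega_e}]$ is the probability of $\Omega_e$ in the following experiment. Complete $q$ by drawing $q_{ab}$, for good $a,b$, from the posterior based on a true sample on $\mathcal B^0_{ab}$. Then generate a graph from the block model $(e,q)$.

Fix the completed $q$ and a set $F$ satisfying (11). There are at most $\mathrm e^{C_\delta m}$ such sets. By Finner's inequality, the probability that all nodes outside $F$ pass is at most the weighted product of the probabilities of their individual tests.

Consider first the bad classes of $e$. For a set $E$ of nodes put $\operatorname{Ent}(E)=\sum_b|E\cap V_b|\log(|E|/|E\cap V_b|)$, and let $\Sigma(e)=\sum_{a\in B}\operatorname{Ent}(E_a)$. Split each $E_a\setminus F$, $a\in B$, into $r+1$ groups whose members have the same test sets.

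Within a group $E$ and for a given test set, the observations of all members have the same law under $(e,q)$. A member succeeds only if its true label is the unique maximizer of the likelihood. If label $b$ is the unique maximizer with probability $y_b$, then $\sum_by_b\le1$, and so $\prod_{i\in E}y_{z_i}\le\mathrm e^{-\operatorname{Ent}(E)}$. The weights of each node sum to at least $r/(r-1)$. Splitting $E_a$ into its groups and $E_a\cap F$ lowers the total entropy by at most $|E_a|\log(r+2)$, and $\operatorname{Ent}(E_a\cap F)\le|E_a\cap F|\log K$. These nodes therefore contribute at most
$$\exp\Bigl(-\frac r{r-1}\Sigma(e)+C\eta mD\Bigr).$$

Now let $i\in I$, with $a=e_i$ and $b=z_i$, and let $\theta$ attain the maximum in $D_{ab}$. Bound the probability of $\ell_{ia}<0$ by the mean of $\mathrm e^{-(1-\theta)\ell_{ia}}$. The factor belonging to a node $j\in V_c$ is affine in $q_{ae_j}$, with slope $O(|P_{ac}-P_{bc}|/\rho)$. At $q_{ae_j}=P_{ac}$ it is the factor in the definition of $D_{ab}$. Moreover, for every $y\in[0,1]$,
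$$|y-P_{ac}|\,|P_{ac}-P_{bc}|/\rho\le\eta(P_{ac}-P_{bc})^2/\rho+C_\eta h^2(y,P_{ac}).$$
For $y\le4P_{ac}$ this follows from $(y-P_{ac})^2\le C\rho h^2(y,P_{ac})$, and otherwise from $y-P_{ac}\le8h^2(y,P_{ac})$.

Using (10) and the thinness of $S$, we find that node $i$ contributes at most
$$\exp\Bigl(-(c_i-C\eta)d_i+C_\eta\sum_jh^2(q_{ae_j},P_{az_j})\Bigr),$$
where $c_i=1$ on $S$ and $c_i=\frac12-\frac1r$ on $V$.

Each good $E_a$ contains at most $\delta s$ nodes of $I$ and at least $s/2$ nodes of $U$. Separate the terms according to whether $e_j$ is bad or good, and use the triangle inequality for the latter. This gives
$$\sum_{i\in I}\sum_jh^2(q_{e_ie_j},P_{e_iz_j})\le C\delta H_q+C\delta\sum_{j\in I}d_j+C\sum_{\text{good }a,c}\frac{|I\cap E_a|}s\,|\mathcal B^0_{ac}|\,h^2(q_{ac},P_{ac}).$$
For small $\delta$, Lemma A.5 and Jensen's inequality show that the exponential of $C_\eta$ times the last sum has mean at most $\mathrm e^{C_\eta Km/s}$. Collecting the bounds and using (11),
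$$\log\mathbb E[\mathcal N(e)\mathcal L_q\mathbf 1_{\Omega_e}]\le-\frac r{r-1}\Sigma(e)-\sum_{i\in I}(c_i-C\eta)d_i+\eta H_q+C\eta mD.\tag{14}$$

*Step 5: summation.* By Markov's inequality, (13) and (14) each give a bound on the probability that $\Omega_e$ and (12) hold. Take their geometric mean with weights $1/r$ and $1-1/r$. Since $(1-3/r)D\ge L$ and $(\frac12-\frac3r)D\ge\log K$, the result is at most
$$\psi(e)\exp\Bigl(-\frac{H_q+|I|D}{2r}+C\eta mD\Bigr),\qquad\psi(e)=\Phi(e)\,\mathrm e^{-\Sigma(e)}(nK)^{-|I\cap S|}K^{-|I\cap V|}.$$

By Lemma A.7, $H_q+|I|D\ge cmD$. Also $\sum_q\mathrm e^{-H_q/(4r)}\le C_\eta^{Kk}$. Indeed, the grid point $j^2/N$ contributes at least $\frac12(j-j_0)^2$ to $H_q$, for a real number $j_0$ depending only on the block, and similarly for $1-j^2/N$. For small $\eta$, the sum over $q$ is thus at most $\psi(e)\mathrm e^{-cmD/r}$.

It remains to sum $\psi(e)$ for fixed $m$. The labelling $e$ is determined by $B$, the sets $E_a$ for $a\in B$, and the nodes of $I$ with their labels.

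- There are at most $\exp(C_\delta m(1+K/s))$ choices of $B$, of the array $(N_{ab})_{a\in B,\,b\le K}$, whose sum is at most $C_\delta m$, and of the subset $I\cap V$ of $V$.
- The labels on $I\cap V$ are paid for by $K^{-|I\cap V|}$.
- The labelled set $I\cap S$ contributes $\sum_j\binom njK^j(nK)^{-j}\le3$.
- Given the array, $E_a$ can be chosen in at most $(3\kappa s/|E_a|)^{|E_a|}\mathrm e^{\operatorname{Ent}(E_a)}$ ways. After multiplication by its factors in $\psi(e)$, this is at most $(3\kappa)^{|E_a|}\mathrm e^s$.

Hence $\sum_{e:\,m(e)=m}\psi(e)\le\mathrm e^{\eta mD}$. Since $\sum_{m\ge1}\mathrm e^{-(c/r-\eta)mD}\to0$, with probability tending to one every admissible $e\not\equiv z$ has $Q_B(e)<Q_B(z)$. ∎

**Proof of Lemma 3.1.** Clearly $\chi\le0$. Stirling's formula gives $\Gamma(x+\beta)\asymp x^x\mathrm e^{-x}(x+1)^{\beta-1/2}$ for $x\ge0$. So for all real $0\le O\le N$,
$$\mathrm e^\chi\asymp\frac{(O+1)^{\beta_1-1/2}(N-O+1)^{\beta_2-1/2}}{(N+1)^{\beta_1+\beta_2-1/2}}.\tag{15}$$
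This proves the first assertion. From $\mathrm{KL}(p\|q)\ge(p-q)^2/(2(p\vee q))$ we get
$$|O-Nq|\le C\bigl(\sqrt{Nq\Lambda_q}+\Lambda_q\bigr).\tag{16}$$
Hence $(O+1)/(Nq+1)$, $(N-O+1)/(N+1)$ and their reciprocals are at most $C(1+\Lambda_q)$. Insert these bounds in (15). ∎

**Lemma A.5.** Let $\mathcal B$ consist of $N$ pairs with common edge probability $p$, and let $q$ be drawn from the posterior based on $\mathcal B$. Then $\mathbb E\exp(Nh^2(q,p)/4)\le C$.

*Proof.* The triangle inequality and $\mathrm{KL}\ge2h^2$ give $Nh^2(q,p)\le\Lambda_p+\Lambda_q$. By Chernoff's bound, $\mathbb E\mathrm e^{\Lambda_p/2}\le3$. The posterior mean of $\mathrm e^{\Lambda_q/2}$ is the ratio of the values of $\mathrm e^\chi$ at $(O/2,N/2)$ and at $(O,N)$, which is bounded by (15). Apply the Cauchy–Schwarz inequality. ∎

**Lemma A.6.** For every $\theta\ge1$ there are $\delta_\theta,C_\theta>0$ with the following property. If a block $\mathcal B$ of $z$ is split into $\mathcal B_0$ and $\mathcal B_1$ with $\delta=|\mathcal B_1|/|\mathcal B|\le\delta_\theta$, then $Z=\bar p(\mathcal B_0)p_*(\mathcal B_1)/\bar p(\mathcal B)$ satisfies $\mathbb EZ^\theta\le1+C_\theta\delta$.

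*Proof.* Let $p$ be the edge probability and write $\Lambda=\Lambda_p$. We first show that for each $\varepsilon>0$ and all sufficiently small $\delta$,
$$\Lambda(\mathcal B_0)-\Lambda(\mathcal B)\le\varepsilon\bigl(\Lambda(\mathcal B_0)+\Lambda(\mathcal B_1)\bigr).\tag{17}$$
Let $\varphi(x)=x\log x-x+1$, with conjugate $\varphi^*(\lambda)=\sup_x[\lambda(x-1)-\varphi(x)]=\mathrm e^\lambda-1-\lambda$. For $x,y\ge0$ and every $\lambda$,
$$\varphi((1-\delta)x+\delta y)+\varepsilon\delta\varphi(y)\ge(1-\delta)\bigl[\lambda(x-1)-\varphi^*(\lambda)\bigr]-\delta\bigl[\varphi^*(\lambda)+\varepsilon\varphi^*(-\lambda/\varepsilon)\bigr].$$
Take $\lambda=\max(\log x,-a)$, where $(a+1)\mathrm e^{-a}\le\varepsilon/2$. The first bracket is at least $(1-\varepsilon/2)\varphi(x)$. The second is at most $C_\varepsilon\varphi(x)$, as is seen by considering $x$ near $0$, $1$ and $\infty$. For small $\delta$ the right side is thus at least $(1-\varepsilon)(1-\delta)\varphi(x)$. Apply this to the ratios of observed to expected frequencies of edges and of non-edges to obtain (17).

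Now $\log Z=\Lambda(\mathcal B_0)-\Lambda(\mathcal B)+\chi(\mathcal B_0)-\chi(\mathcal B)$. So (17), Lemma 3.1 and Chernoff's bound give $\mathbb EZ^{2\theta}\le C_\theta$ for small $\delta$.

Add the pairs of $\mathcal B_1$ to $\mathcal B_0$ one at a time. Let $Z_l$, $\Lambda_l$ and $\widetilde p_l$ be the ratio $Z$, the statistic $\Lambda$ and the posterior mean after $l$ additions. The preceding bound also applies to each $Z_l$. We have $\mathbb EZ_{l+1}^\theta-\mathbb EZ_l^\theta=\mathbb E[Z_l^\theta f(\widetilde p_l)]$, where
$$f(y)=p^{\theta+1}y^{-\theta}+(1-p)^{\theta+1}(1-y)^{-\theta}-1,\qquad f(p)=f'(p)=0.$$
By (16) and $s^2\rho\ge c$, the ratios $p/\widetilde p_l$ and $(1-p)/(1-\widetilde p_l)$ are at most $C(1+\Lambda_l)$, and $(\widetilde p_l-p)^2\le C\rho s^{-2}(1+\Lambda_l)^2$. Taylor's theorem gives $f(\widetilde p_l)\le C_\theta s^{-2}(1+\Lambda_l)^{\theta+4}$. By the Cauchy–Schwarz inequality each increment is at most $C_\theta s^{-2}$. Sum the increments, starting from $Z_0=1$. ∎

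**Lemma A.7.** In the proof of Theorem 3.3, $H_q+|I|D\ge cmD$.

*Proof.* In a bad class $E_a$, choose a maximal family of disjoint couples $(i,i')$ with $z_i\ne z_{i'}$. The unmatched nodes share a true label, so there are at least $m_a/2$ couples. By the triangle inequality and (10), each couple satisfies
$$\sum_{j\ne i,i'}\bigl[h^2(q_{ae_j},P_{z_iz_j})+h^2(q_{ae_j},P_{z_{i'}z_j})\bigr]\ge\tfrac12\sum_{j\ne i,i'}h^2(P_{z_iz_j},P_{z_{i'}z_j})\ge cD .$$
Every pair is counted at most twice, so $H_q\ge cD\sum_{a\in B}m_a$. Also $\sum_{a\notin B}m_a\le|I|$. Lemma 2.1(a) completes the proof. ∎
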